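# Beyond O(1/T²) for Strongly Concave Saddle Point Problems over Arbitrary Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study problems $\min_{x\in X}\max_{y\in Y}\phi(x,y)$ where $\phi$ is affine in $x$, and is smooth and strongly concave in $y$ with condition number $\kappa$. Ben-Tal, Bhadra, Bhattacharyya and Nemirovski (2012) solve such problems at the rate $O(1/T^2)$, with a constant proportional to the squared size of $X$. We show that, up to logarithmic factors, the size of $X$ can be replaced by its $k$th Kolmogorov width, for any $k$, at an additive cost of $k+\sqrt\kappa$ oracle calls. If $X$ has dimension $m$, the error is halved every $O((m+\sqrt\kappa)\ln^4(2m\kappa))$ calls. The best earlier bound of this kind is of order $m+\sqrt{m\kappa}$. The algorithm is deterministic, and $X$ is an arbitrary convex compact set. Up to logarithmic factors the bounds are optimal for every ellipsoid $X$ and, at high accuracy, for every $X$.

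**Keywords:** robust optimization, saddle point problems, oracle complexity, optimal design

## 1. Introduction

Training a Support Vector Machine (SVM) whose kernel matrix depends affinely on an uncertain vector $x\in X$ leads to the problem

$$\min_{x\in X}\max_{y\in Y}\ \mathbf 1^\top y-\tfrac12\,y^\top Q(x)y,\qquad Q(x)=Q_0+\sum_{l=1}^m x_lQ_l ,\tag{1}$$

where $Y$ is the dual SVM constraint set. Ben-Tal et al. (2012) treat (1) as a member of the class of saddle point problems that are affine in $x$ and $\theta$-strongly concave in $y$. Their main result is an $O(1/T^2)$ rate for this class.

Write $L_{xy},L_{yy}$ for the partial Lipschitz constants of the gradient, and put $\kappa=L_{yy}/\theta$. We prove that in the Euclidean setup a duality gap $\varepsilon$ can be reached with

$$\tilde O\Big(\sqrt\kappa+\min_{k\ge0}\Big[k+\frac{L_{xy}\,d_k}{\sqrt{\theta\varepsilon}}\Big]\Big)\tag{2}$$

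first-order oracle calls, where $d_k$ is the $k$th Kolmogorov width of $X$. The choice $k=0$ gives the $1/T^2$ rate, and polynomially decaying widths give higher powers of $1/T$. A variant for $k=\dim X$ converges linearly.

The algorithm replaces $x$ by a probability distribution on $X$ and regularizes by the log-determinant of its covariance. In the metric of this covariance, the mixed second derivative of $\phi$ changes little along the trajectory. A useful model of it can therefore be maintained with a polylogarithmic average number of calls per iteration.

Section 2 explains why general sets $X$ matter, and Section 3 reviews earlier bounds. Section 4 presents the algorithm, its guarantees and lower bounds. The proofs are in the appendices.

### 1.1 Notation

Vector norms are Euclidean unless stated otherwise. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The width $d_k$ is the infimum of $\max_{x\in X}\mathrm{dist}(x,E)$ over affine subspaces $E$ of dimension at most $k$. Thus $d_0$ is the radius of $X$, and $d_k=0$ for $k\ge\dim X$. A probability measure $\mu$ on $X$ has mean $x_\mu$ and covariance $\Sigma_\mu$. Absolute constants are written $O(1)$, and $\tilde O$ hides logarithmic factors.

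## 2. Motivation: General Uncertainty Sets for Kernel Matrices

Ben-Tal et al. (2012) keep the kernel valid by requiring $x\ge0$ and $Q_l\succeq0$. The true kernel then always dominates the nominal one. Errors of both signs call for indefinite $Q_l$ and for sets such as

$$X=\{x:\ \|x\|_p\le r,\ Q(x)\succeq\theta I\}.\tag{3}$$

The functions $y^\top Q_ly$ are now neither convex nor concave. Only the combinations indexed by $X$ are convex, and $X$ can have a complicated boundary.

There may also be very many directions of uncertainty, most of them of small magnitude. A bound in terms of the radius of $X$ ignores this, and so does a bound in terms of its dimension. The widths in (2) take it into account.

## 3. Related Work

We first restate the result to be improved as a bound on the number of steps. Its assumptions are listed in Section 4.1.

**Theorem 1 [Ben-Tal et al., 2012, Proposition 2]** *Assume A.1–A.3, and let a point within distance $R_0/2$ of the optimal $y$ be given. The FSS algorithm reaches duality gap $\varepsilon$ in*

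$$O(1)\Big[L_{xy}\sqrt{\frac{\Omega_X\Omega_{\mathcal Y}}{\theta\varepsilon}}+(\kappa\Omega_{\mathcal Y}+1)\ln\Big(2+\frac{\theta R_0^2}{\varepsilon}\Big)\Big]$$

*steps, where $\Omega_X\ge d_0^2/2$ and $\Omega_{\mathcal Y}\ge1/2$ are the constants of the proximal setup.*

Other methods for this class fall into three groups.

*Dimension-free methods.* Smoothing (Nesterov, 2005) gives $\tilde O(\sqrt\kappa+L_{xy}d_0/\sqrt{\theta\varepsilon})$ calls. Wang and Li (2020) and Podlipnova et al. (2026) treat general smooth couplings, the latter with matching lower bounds. On balls of high dimension the $\varepsilon^{-1/2}$ term is necessary (Ouyang and Xu, 2021).

*Methods using full Jacobians.* Linearizing all the functions $\phi(x,\cdot)$ at once gives $O(\sqrt\kappa\ln(1/\varepsilon))$ iterations (Nesterov, 2004, Section 2.3; Zhang and Lan, 2022). Each such linearization costs $m+1$ first-order calls, so the total is of order $m\sqrt\kappa\ln(1/\varepsilon)$.

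*Cutting planes in $x$.* Nested schemes also pay the product $m\sqrt\kappa$ (see Xu, 2020). Fomin and Gasnikov (2026) reduce the cost to $O((m+\sqrt{m\kappa})\ln(1/\varepsilon))$, assuming only convexity and Lipschitz continuity in $x$. They leave open whether $\sqrt{m\kappa}$ is optimal. We show that it is not when $\phi$ is affine in $x$. For $\kappa=m^2$, the cost of halving the error falls from $m^{3/2}$ to $\tilde O(m)$.

Several of our tools are borrowed:

- Log-determinant designs go back to Kiefer and Wolfowitz (1960). Foster et al. (2020) use the log-determinant of a covariance as a regularizer in bandit problems.
- Rank-one correction of a Jacobian model is due to Broyden (1965). Karmarkar et al. (2025, 2026) solve matrix games by steps that either make progress or reduce the Frobenius error of a model of a fixed matrix.
- Gap reduction by projection onto cuts comes from level methods (Lemaréchal et al., 1995; Lan, 2015).
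- Our dyadic decomposition of time is the one in the Rademacher–Menshov inequality.

The new step is to track a changing Jacobian in a changing metric, and to charge both changes to the decrease of the objective.

## 4. An Algorithm for Saddle Point Problems Affine in One Variable

### 4.1 Assumptions

Let $X$ be a convex compact set of dimension $m\ge1$ and let $Y$ be a closed convex set, both in Euclidean spaces. Passing to affine hulls, we assume that both have interior points. The hypotheses are those of Theorem 1.

**A.1.** $\phi$ is continuously differentiable on $X\times Y$ and $\theta$-strongly concave in $y$.

**A.2.** $\nabla_y\phi$ is $L_{xy}$-Lipschitz in $x$ and $L_{yy}$-Lipschitz in $y$, with positive constants.

**A.3.** $\phi$ is affine in $x$.

An oracle call at $(x,y)\in X\times Y$ returns $\phi(x,y)$ and $\nabla\phi(x,y)$. We count only these calls.

It is convenient to work with $f=-\phi$, which is convex in $y$. Put $L=L_{yy}$ and

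$$F(y)=\max_{x\in X}f(x,y),\qquad \varepsilon_{\rm sad}(x,y)=F(y)-\min_{u\in Y}f(x,u).$$

By A.3, one call at $y$ reveals the whole function $f(\cdot,y)$. Also by A.3, there is a matrix $J(y)$ with

$$\nabla_yf(x,y)-\nabla_yf(x',y)=J(y)(x-x'),\qquad\|J(y)\|\le L_{xy}.$$

A product $J(y)h$ costs two calls. We measure curvature by

$$G(x;p,q)=f(x,p)+f(x,q)-2f\big(x,\tfrac{p+q}2\big),$$

which is affine and nonnegative in $x\in X$.

### 4.2 Design Smoothing and Tracking (DST) Algorithm

The algorithm works in stages. A stage receives $\bar y\in Y$ and $\delta>0$. To describe it, we shift the origin and add a constant to $f$ so that $\bar y=0$ and $F(0)=0$. Put

$$R=2\sqrt{\delta/\theta},\qquad Y_R=\{y\in Y:\|y\|\le R\}.$$

The stage also receives a matrix $\bar B$ and a number $M>0$ such that

$$\|J(y)-\bar B\|\le M\qquad\forall y\in Y_R.\tag{4}$$

Let $\gamma(\sigma)=\max_\mu\ln\det(I+\Sigma_\mu/\sigma^2)$. An integer $N$ defines the parameters

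$$H=\lceil\log_2N\rceil+1,\quad \eta=\frac\delta N,\quad \alpha=\frac4N,\quad \rho=\frac R{\sqrt N},\quad \tau=\frac\delta{8\rho},\quad \sigma=\frac{\tau}{72HM}.\tag{5}$$

We take the smallest $N$ for which

$$N\ge128\sqrt\kappa,\qquad N\ge8\gamma(\sigma).\tag{6}$$

Such an $N$ exists because $\sigma\to\infty$ as $N\to\infty$. Note that $\tau^2=\theta\delta N/256$ and $H^2\le N$.

#### 4.2.1 Smoothing

For a probability measure $\mu$ on $X$, set $C_\mu=\Sigma_\mu+\sigma^2I$ and $|h|_\mu=(h^\top C_\mu^{-1}h)^{1/2}$. Define

$$\Phi(\mu,y)=f(x_\mu,y)+\eta\ln\det(C_\mu/\sigma^2),\qquad W(y)=\max_\mu\Phi(\mu,y).$$

For $s\in[0,1]$ we have

$$C_{(1-s)\mu+s\nu}=(1-s)C_\mu+sC_\nu+s(1-s)(x_\nu-x_\mu)(x_\nu-x_\mu)^\top,\tag{7}$$

so $\Phi$ is concave in $\mu$. It depends continuously on the first two moments of $\mu$, which range over a convex compact set. Hence a maximizer $\mu(y)$ exists and the minimax theorem applies. One call at $y$ determines $W(y)$ and a maximizer. By (6),

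$$F\le W\le F+\delta/8.\tag{8}$$

For two measures, let $V(\mu,\nu)$ be the span of the eigenvectors of $C_\nu C_\mu^{-1}$ whose eigenvalues lie in $[(1+1/H)^{-1},\,1+1/H]$. On this subspace the ratio $|h|_\mu^2/|h|_\nu^2$ lies in the same interval.

#### 4.2.2 Tracking the Jacobian

The stage grows a rooted tree. A node $v$ carries a point $y_v\in Y_R$, a measure $\mu_v$ and a linear map $P_v$. We write $J_v=J(y_v)$.

At the root, $P_v$ is the orthogonal projector onto the span of the eigenvectors of $C_{\mu_v}$ with eigenvalues at most $2\sigma^2$. Every other node has a parent $p$ and a second measure $\nu_v$, and it will satisfy

$$|P_vh|_{\mu_p}\le(1+1/H)\,|h|_{\mu_v},\qquad |P_vh|_{\nu_v}\le3\,|h|_{\mu_v}\qquad\forall h.\tag{9}$$

When $v$ is created we compute $J_v(I-P_v)$, using $2\operatorname{rank}(I-P_v)$ calls. A non-root node also stores a matrix $\hat U_v$, initially zero. With $\Psi_v=\Sigma_{\nu_v}^{1/2}C_{\nu_v}^{-1}P_v$, the model of $J_v$ is

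$$B_v=\begin{cases}J_v(I-P_v)+\bar BP_v&\text{at the root,}\\ J_v(I-P_v)+\hat U_v\Psi_v+B_pP_v&\text{otherwise.}\end{cases}\tag{10}$$

A *test* of a vector $h$ with $|h|_{\mu_v}\le1$ computes $\xi=(J_v-B_v)h$. The test *passes* if $\|\xi\|\le\tau$.

If it fails, define vectors along the path from $v$ to the root by $h_v=h$ and $h_{\text{parent}(i)}=P_ih_i$. At each non-root node $i$ of this path, update

$$\hat U_i\leftarrow\hat U_i+\frac{\xi\,(\Psi_ih_i)^\top}{81H}.\tag{11}$$

#### 4.2.3 One Stage

For $n\ge1$, let $\pi(n)$ be $n$ minus the largest power of two dividing $n$.

*Initialization.* Set $n=0$, $w_0=z=0$ and $Z=Y_R$. Create the root with point $w_0$ and measure $\mu(w_0)$.

*Step 1 (query point).* Let $w=w_n$ and $x_w=x_{\mu(w)}$. Define

$$\mathcal S=\{\nu:\Phi(\nu,w)\ge W(w)-\eta\},\qquad X_w=\{x_\nu:\nu\in\mathcal S\},$$

$$g(t)=\min_{x\in X_w}G\big(x;w,w+t(z-w)\big).$$

If $g(\alpha)\le3\eta$, take $t=\alpha$. Otherwise find by bisection $t\in(0,\alpha)$ with $2\eta\le g(t)\le3\eta$. Put $y=w+t(z-w)$.

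Attach to the node of $w_n$ a leaf $v$ with $y_v=y$, $\mu_v=\mu(w)$ and $P_v=I$. As $\nu_v$, take a measure in $\mathcal S$ whose mean attains $g(t)$.

*Step 2 (model game).* Let $D=\{u\in Y_R:\|u-z\|\le\rho\}$ and

$$\begin{aligned}c(x)&=f(x,y)+\tfrac{2(1-t)}t\big[f(x,y)-f(x,\tfrac{w+y}2)\big],\\ \Gamma(x,u)&=c(x)+\langle\nabla_yf(x,y),u-z\rangle,\\ \hat\Gamma(x,u)&=c(x)+\langle\nabla_yf(x_w,y)+B_v(x-x_w),u-z\rangle .\end{aligned}$$

Find a saddle point $(\hat x,\hat u)$ of $\max_{x\in X_w}\min_{u\in D}\hat\Gamma(x,u)$.

- If its value exceeds $-7\delta/8$, test $\hat x-x_w$ at $v$. If the test passes, go to Step 3.
- Otherwise put $w^+=(1-t)w+t\hat u$, let $\nu^+$ maximize $\Phi(\cdot,w^+)$ over $\mathcal S$, and test $x_{\nu^+}-x_w$ at $v$. If the test passes, go to Step 4.

After a failed test, repeat Step 2 with the updated model.

*Step 3 (cut).* Replace $Z$ by $\{u\in Z:\Gamma(\hat x,u)\le-\delta\}$. If this set is nonempty, replace $z$ by its projection onto $Z$ and go to Step 1.

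Otherwise, by the minimax theorem, some convex combination of the cuts $\Gamma(\hat x,\cdot)$ made so far exceeds $-\delta$ on all of $Y_R$. Return the same combination of the points $\hat x$.

*Step 4 (descent).* Let $\lambda\in[0,1]$ minimize $\max_\nu[(1-\lambda)\Phi(\nu,w)+\lambda\Phi(\nu,w^+)]$. Put $w'=(1-\lambda)w+\lambda w^+$ and $a=w_{\pi(n+1)}$. As long as

$$W(w')>-\delta/8\quad\text{and}\quad W\big(\tfrac{a+w'}2\big)\le W(w')-\eta,$$

replace $w'$ by $(a+w')/2$. If now $W(w')\le-\delta/8$, return $w'$.

Otherwise increase $n$ by one and set $w_n=w'$. Attach to the node of $a$ a node $v$ with

$$y_v=w_n,\qquad\mu_v=\mu(w_n),\qquad\nu_v=\mu\big(\tfrac{a+w_n}2\big).$$

Let $P_v$ be the projector onto $V(\mu_v,\nu_v)\cap V(\mu(a),\nu_v)$ that is orthogonal for the norm $|\cdot|_{\mu_v}$. Go to Step 1.

#### 4.2.4 Proof of Convergence

**Proposition 2** *Under A.1–A.3 and (4), a stage stops after $O(1)N\ln^3N$ calls. It returns either $y\in Y$ with $F(y)\le F(\bar y)-\delta/8$, or $x\in X$ with $\min_Yf(x,\cdot)\ge F(\bar y)-\delta$.*

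**Proof** See Appendix A.2. ■

The DST algorithm starts from a pair with $\varepsilon_{\rm sad}(x^0,y^0)\le\Delta_0$. Stage $s=0,1,\dots$ uses $\bar y=y^s$ and $\delta=\Delta_s/2$, where $\Delta_s=(15/16)^s\Delta_0$. Its output replaces the corresponding member of the pair. The algorithm stops when $\Delta_s\le\varepsilon$.

**Theorem 3** *Assume A.1–A.3. Put $\Lambda_k=L_{xy}d_k/\sqrt{\theta\varepsilon}$ and $\ell=\ln(2+\Delta_0/\varepsilon)$. The DST algorithm finds $(x,y)$ with $\varepsilon_{\rm sad}(x,y)\le\varepsilon$ within the following numbers of calls.*

*(a) With $\bar B=0$ and $M=L_{xy}$, it uses at most*

$$O(1)\,\ln^4(2+\kappa+\Lambda_0)\ \min_{k\ge0}\big[(k+\sqrt\kappa)\,\ell+\Lambda_k\big].$$

*(b) With $X$ placed in John's position, $\bar B=J(\bar y)$ and $M=LR$, it uses at most*

$$O(1)\,(m+\sqrt\kappa)\,\ln^4(2m\kappa)\ \ell .$$

*Given a point of $Y$ within distance $R_0/2$ of the optimal $y$, three calls produce a starting pair with $\Delta_0\le(3LR_0+6L_{xy}d_0)^2/(2\theta)$.*

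**Proof** See Appendix A.3. ■

### 4.3 Lower Bounds

**Proposition 4** *Suppose that $X$ contains a Euclidean ball of radius $r$ and dimension $2T+2$, and that $Y=\mathbb R^q$ with $q\ge2T+2$. For every deterministic method making $T$ calls, there is a problem satisfying A.1–A.3 on which its output has*

$$\varepsilon_{\rm sad}\ge\frac{L_{xy}^2r^2}{8\theta(T+1)^2}.$$

**Proof** This is the standard resisting-oracle argument (Nemirovsky, 1992; Ouyang and Xu, 2021). It is given in Appendix B. ■

Let $X$ be an ellipsoid with semi-axes $a_1\ge a_2\ge\cdots$, where $a_j=0$ for $j>m$. Then $d_k=a_{k+1}$, and $X$ contains a $k$-dimensional ball of radius $a_k$ for $k\le m$. If $T$ calls guarantee accuracy $\varepsilon$, Proposition 4 gives $\Lambda_{2T+1}\le\sqrt8\,(T+1)$. Hence

$$\min_k[k+\Lambda_k]\le5(T+1).$$

For an arbitrary $X$ with inradius $r$, the proposition gives $T+1>m/2$ whenever $\varepsilon<L_{xy}^2r^2/(2\theta m^2)$.

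Finally, when $Y$ has high dimension and $\varepsilon/(\theta R_0^2)$ is below an absolute constant, order $\sqrt\kappa$ calls are needed even if $\phi$ does not depend on $x$ (Nemirovsky and Yudin, 1983).

Thus, among deterministic methods and up to logarithmic factors including $\ell$, part (a) of Theorem 3 is optimal for every ellipsoid. Part (b) is optimal for every $X$ at high accuracy.

### 4.4 Application of DST Algorithm to (1)

Problem (1) satisfies A.1–A.3 as soon as $\theta I\preceq Q(x)\preceq LI$ on $X$. Theorem 3(b) therefore gives linear convergence both for the sets $\{x\ge0,\ \|x\|_p\le r\}$ of Ben-Tal et al. (2012) and for the sets (3).

If $X$ lies in an ellipsoid with semi-axes $a_j=j^{-b}$, where $b>0$, part (a) gives

$$\tilde O\Big(\sqrt\kappa+\big(L_{xy}^2/(\theta\varepsilon)\big)^{1/(2+2b)}\Big)$$

calls, whatever the number of base kernels. Up to logarithms this is the rate $T^{-2-2b}$, in place of $T^{-2}$.

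### 4.5 Remarks

*Cost model.* Theorem 3 bounds oracle calls, not arithmetic operations. Unlike FSS, the DST algorithm uses function values. Its auxiliary problems are convex and finite-dimensional, but we do not claim that they can be solved in polynomial time for every $X$.

*Logarithms.* Where Theorem 3 gives no polynomial gain, earlier methods may be better by logarithmic factors. Interleaving them with DST attains the smaller bound.

*Other norms.* Theorem 1 allows non-Euclidean norms. Part (b) does not depend on the norm given for $x$. Suppose A.1 and A.2 hold for some norm $\|\cdot\|_{\mathcal Y}$ on $y$. The Hessian of a mollification of $f(x,\cdot)$ shows that some Euclidean norm satisfies $\|u\|_{\mathcal Y}\le\|u\|\le\sqrt\kappa\|u\|_{\mathcal Y}$, and finding such a norm needs no calls. In it the condition number is at most $\kappa^2$. So in every setup of Theorem 1 we obtain linear convergence, with $O(1)(m+\kappa)\ln^4(2m\kappa)\,\ell$ calls.

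## 5. Conclusion

For saddle point problems that are affine in one variable and strongly concave in the other, the geometry of $X$ and the conditioning in $y$ contribute additively to the oracle complexity, up to logarithms. This gives rates beyond $O(1/T^2)$ when the widths of $X$ decay polynomially, and linear convergence in finite dimension. Three questions remain open: whether the logarithms can be removed, what the sharp form of (2) is for sets other than ellipsoids, and whether $\sqrt{m\kappa}$ can be improved without A.3.

## Appendix A. Proofs for the DST Algorithm

### A.1 Three Lemmas

Let $\beta(\nu,\mu)=\sum_i(\lambda_i-1-\ln\lambda_i)\ge0$, where the $\lambda_i$ are the eigenvalues of $C_\nu C_\mu^{-1}$.

**Lemma 5** *Let $\mu=\mu(y)$ and let $\nu$ be any probability measure on $X$. Then*

$$W(y)-\Phi(\nu,y)\ge\eta\big[\beta(\nu,\mu)+|x_\nu-x_\mu|_\mu^2\big].\tag{12}$$

*Moreover, $\operatorname{codim}V(\mu,\nu)\le8H^2\beta(\nu,\mu)$. If $\beta(\nu,\mu)\le1$, then $|h|_\nu\le3|h|_\mu$ for all $h$.*

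**Proof** The derivative of $s\mapsto\Phi((1-s)\mu+s\nu,y)$ at $s=0$ is nonpositive. By (7), this means

$$f(x_\mu,y)-f(x_\nu,y)\ge\eta\big[\operatorname{tr}(C_\nu C_\mu^{-1})-m+|x_\nu-x_\mu|_\mu^2\big].$$

Subtracting $\eta\ln\det(C_\nu C_\mu^{-1})$ from both sides gives (12).

Each eigenvalue outside $[(1+1/H)^{-1},1+1/H]$ contributes at least $1/(8H^2)$ to $\beta$, which bounds the codimension. If $\beta\le1$, then $\ln\lambda_i\ge-2$ for every $i$, so $C_\nu\succeq C_\mu/9$. ■

**Lemma 6** *For $p,q\in Y_R$ and any probability measure $\nu$ on $X$,*

$$\big\|(J(q)-J(p))\Sigma_\nu^{1/2}\big\|_F^2\le8LH\,\big[G(x_\nu;p,q)+\eta\big].$$

**Proof** The left side is the total variance of $\nabla_yf(x,q)-\nabla_yf(x,p)$ when $x\sim\nu$. It is therefore at most the second moment. Since $G$ is affine in $x$, it suffices to prove, for each $\psi=f(x,\cdot)$ and $G=G(x;p,q)$, that

$$\|\nabla\psi(q)-\nabla\psi(p)\|^2\le8LH(G+\eta).\tag{13}$$

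We may assume that $\psi$ is smooth. Indeed, let $\zeta$ be a random vector with a smooth density compactly supported in the interior of $Y$. The functions $y\mapsto\mathbb E\,\psi((1-\epsilon)y+\epsilon\zeta)$ are smooth and convex on $Y$ and have $L$-Lipschitz gradients. As $\epsilon\to0$ they converge pointwise to $\psi$, together with their gradients.

Put $d=q-p$ and $A_t=\nabla^2\psi(p+td)$. Then

$$\nabla\psi(q)-\nabla\psi(p)=\int_0^1A_td\,dt,\qquad G=\int_0^1\min(t,1-t)\,d^\top A_td\,dt .$$

Since $0\preceq A_t\preceq LI$, we have $\|A_td\|^2\le L\,d^\top A_td$ and $\|A_td\|\le2LR$.

Let $s=N^{-2}$. On $[s,1-s]$ use the first bound and the Cauchy–Schwarz inequality. On the rest of $[0,1]$ use the second bound. This gives

$$\|\nabla\psi(q)-\nabla\psi(p)\|\le\sqrt{2LG\ln\tfrac1{2s}}+4sLR .$$

The square of the right side is at most $8LG\ln N+128L\kappa\delta/N^4$. By (6), this implies (13). ■

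For a non-root node $v$ with parent $p$, put $U_v=(J_v-J_p)\Sigma_{\nu_v}^{1/2}$.

**Lemma 7** *Suppose that (9) holds and that every path to the root has at most $H$ nodes. At any time, the number of failed tests is at most $162H\tau^{-2}\sum_v\|U_v\|_F^2$. The sum is over the non-root nodes created so far.*

**Proof** Consider a failed test and its path, and put $\psi_i=\Psi_ih_i$. By (9), we have $|h_i|_{\mu_i}\le(1+1/H)^H\le3$ at every node of the path. At its non-root nodes, $|P_ih_i|_{\nu_i}\le9$. Since $\Sigma_\nu\preceq C_\nu$ and $\sigma^2I\preceq C_\nu$, it follows that

$$\|\psi_i\|\le9,\qquad\|\sigma^2C_{\nu_i}^{-1}P_ih_i\|\le9\sigma .$$

For a node $i$ with parent $p$, formula (10) and the identity $I=\Sigma_\nu C_\nu^{-1}+\sigma^2C_\nu^{-1}$ give

$$(J_i-B_i)h_i=(U_i-\hat U_i)\psi_i+(J_i-J_p)\,\sigma^2C_{\nu_i}^{-1}P_ih_i+(J_p-B_p)h_p .$$

By (4), the middle term has norm at most $18M\sigma$. At the root, $(J_i-B_i)h_i=(J_i-\bar B)P_ih_i$ has norm at most $3\sqrt2M\sigma$. Summing along the path,

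$$\xi=\sum_i(U_i-\hat U_i)\psi_i+\xi',\qquad\|\xi'\|\le18HM\sigma=\frac\tau4\le\frac{\|\xi\|}4 .$$

The update (11) therefore changes $\sum_v\|U_v-\hat U_v\|_F^2$ by

$$-\frac{2\langle\xi,\xi-\xi'\rangle}{81H}+\frac{\|\xi\|^2\sum_i\|\psi_i\|^2}{(81H)^2}\le-\frac{\|\xi\|^2}{162H}\le-\frac{\tau^2}{162H}.$$

This sum is nonnegative. It increases only when a node $v$ is created, and then by $\|U_v\|_F^2$. ■

### A.2 Proof of Proposition 2

**1. The tests and nodes are admissible.** For $\nu\in\mathcal S$, inequality (12) gives $|x_\nu-x_w|_{\mu(w)}\le1$ and $\beta(\nu,\mu(w))\le1$. So every tested vector has norm at most one, and the leaves of Step 1 satisfy (9) by Lemma 5. For the nodes of Step 4, the definition of $P_v$ gives

$$|P_vh|^2_{\nu_v}\le(1+1/H)|h|^2_{\mu_v},\qquad|P_vh|^2_{\mu(a)}\le(1+1/H)|P_vh|^2_{\nu_v},$$

and (9) follows.

If the test of $x-x_w$ passes, then

$$|\Gamma(x,u)-\hat\Gamma(x,u)|\le\tau\rho=\delta/8\qquad\forall u\in D.\tag{14}$$

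**2. Cuts.** By convexity, $f(x,y)-f(x,\frac{w+y}2)\le\frac t2\langle\nabla_yf(x,y),z-w\rangle$. Since $z-y=(1-t)(z-w)$, we obtain

$$\Gamma(x,u)\le f(x,y)+\langle\nabla_yf(x,y),u-y\rangle\le f(x,u).\tag{15}$$

In Step 3, the saddle point property and (14) give $\Gamma(\hat x,\cdot)>-\delta$ on $D$. The projection therefore moves $z$ by more than $\rho$. It lowers $\|z-u\|^2$ by more than $\rho^2$ for every $u$ in the new set $Z$. Initially $\|z-u\|^2\le R^2=N\rho^2$, so there are at most $N$ cuts.

Suppose that Step 3 returns $x$. By (15) and A.3, $f(x,\cdot)>-\delta$ on $Y_R$. Also $f(x,0)\le0$. By strong convexity, the minimizer $u$ of $f(x,\cdot)$ on $Y_R$ satisfies $\frac\theta2\|u\|^2<\delta$, and so $\|u\|<R$. Hence $u$ minimizes $f(x,\cdot)$ on all of $Y$, and $x$ has the stated property.

**3. Descent.** In Step 4, put $x=x_{\nu^+}$. The saddle point property and (14) give $\Gamma(x,\hat u)\le-3\delta/4$. The definition of $c$ is equivalent to

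$$f(x,y)=(1-t)\big[f(x,w)-G(x;w,y)\big]+t\,c(x).$$

We have $w^+=y+t(\hat u-z)$, and $L\alpha\rho^2=16\kappa\delta/N^2\le\delta/2$. Smoothness therefore gives

$$f(x,w^+)\le(1-t)\big[f(x,w)-g(t)\big]+t\,\Gamma(x,\hat u)+t\delta/4 .$$

Add $\eta\ln\det(C_{\nu^+}/\sigma^2)$, which is at most $\delta/8$, to both sides. Using $W(w)>-\delta/8$, we get

$$\Phi(\nu^+,w^+)\le(1-t)\big[W(w)-g(t)\big]-\frac{3t\delta}8\le W(w)-(1-t)g(t)-\frac{t\delta}4 .$$

If $t=\alpha$, then $t\delta/4=\eta$. Otherwise $g(t)\ge2\eta$ and $t\le1/2$. In both cases $\Phi(\nu,w^+)\le W(w)-\eta$ for all $\nu\in\mathcal S$.

For $\nu\notin\mathcal S$ we have $\Phi(\nu,w)<W(w)-\eta$. Thus

$$\max_\nu\min\{\Phi(\nu,w),\Phi(\nu,w^+)\}\le W(w)-\eta .$$

By the minimax theorem and convexity in $y$, the first point $w'$ of Step 4 satisfies $W(w')\le W(w)-\eta$. Every midpoint replacement lowers $W$ by at least a further $\eta$.

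By (8), $0\le W(w_0)\le\delta/8$, and the stage stops once $W\le-\delta/8$. So there are at most $N/4+1$ descents and midpoint replacements in total, and $n\le N/4$ throughout. If Step 4 returns $w'$, then $F(w')\le-\delta/8$ by (8).

**4. The dyadic tree.** The map $\pi$ deletes the last binary digit equal to one. Since $n\le N/4$, every path to the root has at most $H$ nodes, including a leaf. By parts 2 and 3, Step 1 is executed at most $2N$ times.

For $n\ge1$, let $a=w_{\pi(n)}$ and

$$\mathcal G_n=W(a)+W(w_n)-2W\big(\tfrac{a+w_n}2\big).$$

The midpoint loop has ended, so $\mathcal G_n\le W(a)-W(w_n)+2\eta$.

The intervals $(\pi(n),n]$ of any fixed length are disjoint, and at most $H$ lengths occur. The sequence $W(w_n)$ decreases, by at most $\delta/4$ in total. Consequently

$$\sum_n\mathcal G_n\le H\delta/4+\delta/2\le H\delta.\tag{16}$$

Let $v$ be the node of $w_n$ and let $\nu=\nu_v$. This measure is optimal at the midpoint, so by (12),

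$$\begin{aligned}\mathcal G_n&=[W(a)-\Phi(\nu,a)]+[W(w_n)-\Phi(\nu,w_n)]+G(x_\nu;a,w_n)\\&\ge\eta\,\beta(\nu,\mu(a))+\eta\,\beta(\nu,\mu(w_n))+G(x_\nu;a,w_n).\end{aligned}\tag{17}$$

All three terms on the last line are nonnegative.

**5. Counting the calls.**

*Creating nodes.* At the root, $\operatorname{rank}(I-P_v)\le\gamma(\sigma)/\ln2\le N$. At the leaves of Step 1 this rank is zero. At the node of $w_n$ it is at most $8H^2\mathcal G_n/\eta$, by Lemma 5 and (17). By (16), the sum of all ranks is at most $N+8H^3N$.

*Failed tests.* By Lemma 6, a leaf of Step 1 has $\|U_v\|_F^2\le32LH\eta$. By Lemma 6 and (17), the node of $w_n$ has $\|U_v\|_F^2\le8LH(\mathcal G_n+\eta)$. Hence $\sum_v\|U_v\|_F^2\le O(1)LH^2\delta$. By Lemma 7, the number of failed tests is at most

$$O(1)\frac{LH^3\delta}{\theta\delta N}=O(1)\frac{H^3\kappa}N\le O(1)H^3N .$$

*Bisection.* The derivative of $G(x;w,w+t(z-w))$ in $t\in[0,\alpha]$ lies in $[0,2L\alpha R^2]$. So $g$ is nondecreasing and $8\kappa\delta\alpha$-Lipschitz, with $g(0)=0$. When bisection is needed, the acceptable values of $t$ fill an interval of length at least $\eta/(8\kappa\delta\alpha)\ge\alpha/N$. Each execution of Step 1 therefore costs $O(H)$ calls.

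*Everything else.* Each pass through Step 2, each entry into Step 4 and each midpoint check costs $O(1)$ calls.

The total is $O(1)NH^3$. ■

### A.3 Proof of Theorem 3

Suppose that $\varepsilon_{\rm sad}(x^s,y^s)\le\Delta_s$. If stage $s$ returns a point $y$, the gap falls by at least $\Delta_s/16$. If it returns a point $x$, the new gap is at most $\Delta_s/2$. In both cases the new gap is at most $\Delta_{s+1}$. So $O(\ell)$ stages suffice, and it remains to bound $N$ in each stage.

**Part (a).** Condition (4) holds by A.2. The eigenvalues of any $\Sigma_\mu$ are at most $d_0^2$, and those after the $k$ largest sum to at most $d_k^2$. Therefore

$$\gamma(\sigma)\le k\ln(1+d_0^2/\sigma^2)+d_k^2/\sigma^2 .$$

Put $\Lambda_{k,s}=L_{xy}d_k/\sqrt{\theta\Delta_s}$. In every executed stage $\Delta_s>\varepsilon$, so $\Lambda_{k,s}\le\Lambda_k$. By (5), $d_k^2/\sigma^2=O(1)H^2\Lambda_{k,s}^2/N$. Since $H^2\le N$, the smallest $N$ satisfying (6) obeys

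$$N\le O(1)\big[\sqrt\kappa+(k+\Lambda_{k,s})\ln(2+\Lambda_0)\big]\qquad\text{for every }k.$$

The case $k=0$ gives $\ln N\le O(1)\ln(2+\kappa+\Lambda_0)$. The numbers $\Lambda_{k,s}$ grow geometrically in $s$, so their sum is $O(\Lambda_k)$. Summing the bound of Proposition 2 over the stages proves (a).

**Part (b).** By John's theorem, after an affine change of $x$ the set $X$ contains the unit ball and lies in the concentric ball of radius $m$. This change does not affect $\theta$, $L$ or the gap. For a unit vector $h$,

$$J(y)h=\tfrac12\big[\nabla_yf(h,y)-\nabla_yf(-h,y)\big].$$

Hence $\|J(y)-J(\bar y)\|\le L\|y-\bar y\|$, and (4) holds with $M=LR$. Computing $\bar B=J(\bar y)$ takes $m+1$ calls per stage.

By (5), $\sigma^{-2}=O(1)\kappa^2H^2/N\le O(1)\kappa^2$. Thus

$$\gamma(\sigma)\le m\ln(1+m^2/\sigma^2)\le O(1)\,m\ln(2m\kappa).$$

So $N\le O(1)[\sqrt\kappa+m\ln(2m\kappa)]$, and Proposition 2 proves (b).

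**The starting pair.** Let $(x_*,y_*)$ be a saddle point, and let $\tilde y\in Y$ satisfy $\|\tilde y-y_*\|\le R_0/2$. Take any $\tilde x\in X$. Let $y^0$ be the projection of $\tilde y-\nabla_yf(\tilde x,\tilde y)/L$ onto $Y$, and let $x^0$ maximize $f(\cdot,y^0)$ on $X$.

The point $y_*$ is the projection of $y_*-\nabla_yf(x_*,y_*)/L$ onto $Y$. Projections are nonexpansive, so

$$\|y^0-\tilde y\|\le3R_0/2+2L_{xy}d_0/L .$$

It follows that the vector

$$e=\nabla_yf(x^0,y^0)-\nabla_yf(\tilde x,\tilde y)-L(y^0-\tilde y)$$

has norm at most $3LR_0+6L_{xy}d_0$. The optimality condition of the projection and strong convexity give, for $u\in Y$,

$$f(x^0,u)\ge F(y^0)+\langle e,u-y^0\rangle+\tfrac\theta2\|u-y^0\|^2\ge F(y^0)-\frac{\|e\|^2}{2\theta}.$$

So we may take $\Delta_0=\|e\|^2/(2\theta)$. ■

## Appendix B. Proof of Proposition 4

Place the center of the ball at the origin, let $E$ be its span, and put $K=T+1$. For orthonormal systems $u_1,\dots,u_K\in E$ and $v_1,\dots,v_K\in\mathbb R^q$, with $v_{K+1}=0$, define

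$$A=\frac{L_{xy}}2\sum_{j=1}^K(v_j-v_{j+1})u_j^\top,\qquad b=\frac{L_{xy}r}{2\sqrt K}\,v_1,\qquad\phi(x,y)=\langle Ax-b,y\rangle-\frac\theta2\|y\|^2 .$$

Since $\|A\|\le L_{xy}$, assumptions A.1–A.3 hold. The point $rK^{-1/2}\sum_ju_j\in X$ solves $Ax=b$, so the saddle value is zero. Hence $\varepsilon_{\rm sad}(x,y)\ge\|Ax-b\|^2/(2\theta)$.

Regard the output of the method as query number $K$. At query $(x_t,y_t)$, choose $u_t$ orthogonal to $x_1,\dots,x_t$ and to the earlier $u_j$. Choose $v_t$ orthogonal to $y_1,\dots,y_t$ and to the earlier $v_j$. Each choice involves at most $2K-1$ linear conditions, so it is possible. The answer to query $t$ depends only on vectors already chosen.

For the output $x_K$ we have $\langle u_K,x_K\rangle=0$, and therefore

$$\Big\langle Ax_K-b,\sum_{j=1}^Kv_j\Big\rangle=-\frac{L_{xy}r}{2\sqrt K}.$$

Thus $\|Ax_K-b\|\ge L_{xy}r/(2K)$, which proves the claim. ■
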